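# Sharp Generalization Bounds for Deep Sigmoid CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how the gap between the empirical and population risks of a deep sigmoid convolutional neural network (CNN) depends on its architecture and its weights. For a CNN with $l$ convolutional layers and one fully connected layer, we prove that the gap is uniformly $\mathcal O(\sqrt{\theta\varrho_*/n})$. Here $\theta$ is the freedom degree of the parameters, and the weight magnitudes $b_i$ contribute only $\sum_i\log\log(3+b_i)$ to $\varrho_*$. The bound of Zhou & Feng (2018) and later parameter-counting bounds contain $\sum_i\log b_i$ instead. Our bound holds for every sample size and needs no assumption on the inputs. We also prove a lower bound. For CNNs with $d$ channels, non-overlapping $k\times k$ kernels, $p\times p$ pooling and magnitude $b$, the two results give the worst-case rate $\Theta\big(\sqrt{\theta l\log(kd\min\{b,p\})/n}\big)$ over the whole range $1\le b\le\exp(\mathrm{poly}(kdp))$, once the network exceeds a fixed size.

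## 1. Introduction

Deep CNNs share a modest number of parameters among very many units, so it is natural to bound their generalization error by counting parameters. Zhou & Feng (2018) did this for sigmoid CNNs with low-rank layers. Their bound depends on the logarithm of the product of the weight magnitudes, where earlier CNN bounds depended on the product itself. Later analyses cover more architectures but keep this logarithm. The known way to avoid it costs a factor quadratic in both the number of parameters and the number of units (Karpinski & Macintyre, 1997).

This work addresses two questions: (1) whether the logarithm of the weights is necessary in a bound that is linear in the parameter count, and (2) how the worst-case gap really depends on depth, width, kernel size and pooling size.

We use the model of Zhou & Feng (2018). Starting from the input $\boldsymbol Z_{(0)}=\boldsymbol D$, the $i$-th convolutional layer computes

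$$\boldsymbol X_{(i)}(:,:,j)=\boldsymbol Z_{(i-1)}\circledast\boldsymbol W^j_{(i)},\qquad \boldsymbol Y_{(i)}=\sigma(\boldsymbol X_{(i)}),\qquad \boldsymbol Z_{(i)}=\mathtt{pool}(\boldsymbol Y_{(i)})\in\mathbb R^{\tilde r_i\times\tilde c_i\times d_i}.$$

The $d_i$ kernels $\boldsymbol W^j_{(i)}\in\mathbb R^{k_i\times k_i\times d_{i-1}}$ are applied with stride $s_i$. The activation is $\sigma(x)=1/(1+e^{-x})$, and $\mathtt{pool}$ averages over disjoint $p\times p$ windows. The output is $\boldsymbol v=\mathrm{softmax}(\boldsymbol u)$, where $\boldsymbol u=\boldsymbol W_{(l+1)}\mathsf{vec}(\boldsymbol Z_{(l)})\in\mathbb R^{d_{l+1}}$ and $d_{l+1}\ge2$.

A label $\boldsymbol y$ is a probability vector, for example a one-hot vector. The loss $f_{\boldsymbol w}(\boldsymbol D,\boldsymbol y)=\frac12\|\boldsymbol v-\boldsymbol y\|_2^2$ of the parameter $\boldsymbol w$ therefore lies in $[0,1]$. Given $n$ i.i.d. samples from a distribution $\mathcal D$, the empirical and population risks are

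$$\widetilde{\boldsymbol Q}_n(\boldsymbol w)=\frac1n\sum_{t=1}^nf_{\boldsymbol w}(\boldsymbol D^{(t)},\boldsymbol y^{(t)}),\qquad \boldsymbol Q(\boldsymbol w)=\mathbb E_{\mathcal D}f_{\boldsymbol w}.$$

We prove three guarantees. First, the weight magnitudes enter the uniform deviation between these risks at most doubly logarithmically, layer by layer (Theorem 1). Secondly, for homogeneous CNNs this bound is optimal up to a constant factor, from unit weights up to exponentially large weights (Theorem 2 and Corollary 1). Finally, the doubly logarithmic bound holds for all parameter values at once, so it applies along any training trajectory (Corollary 2).

To our knowledge, this is the first bound for deep sigmoid networks that is linear in the parameter count and sub-logarithmic in the weights. We also know of no earlier matching lower bound in this model.

## 2. Related Works

The closest work is Zhou & Feng (2018). For $n$ above a threshold that grows polynomially with the $b_i$, they bound the uniform deviation by $\sqrt{(\theta\varrho+\log(4/\varepsilon))/(2n)}$ with probability $1-\varepsilon$, where

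$$\varrho=\sum_{i=1}^l\log\frac{\sqrt{d_i}\,b_i(k_i-s_i+1)}{4p}+\log b_{l+1}+\log\frac n{128p^2}.\tag{1}$$

Covering bounds of this kind go back to Haussler (1992). Long & Sedghi (2020) give CNN bounds without the $\log n$ term. Ledent et al. (2025) interpolate between low-rank parameter counting and norm-based bounds. All of these pay at least the logarithm of a product of layer norms. Norm-based bounds (Bartlett et al., 2017; Golowich et al., 2018) pay the product itself. They can be smaller than ours when that product is small.

For unrestricted weights, Karpinski & Macintyre (1997) bound the VC dimension of a sigmoid network with $W$ parameters and $U$ units by $\mathcal O(W^2U^2)$. For ReLU networks of depth $L$, the bound $\mathcal O(WL\log W)$ is nearly tight (Bartlett et al., 2019), but its proof needs a piecewise polynomial activation.

Our upper bound uses rational approximation (Newman, 1964). Paturi & Saks (1994) and Siu et al. (1994) applied it to threshold and sigmoid circuits, and Li et al. (2026) use it for wire lower bounds. Our one-variable Lemma 7 is a version of their construction. Telgarsky (2017) approximated deep ReLU networks by rational functions and asked whether this can sharpen generalization bounds. Zhang & Kileel (2023) derived generalization bounds in this way and noted that other activations can be treated. Their covering argument retains the logarithm of the product of norms. We instead count sign patterns, as in Goldberg & Jerrum (1995), and we construct an approximant of lower degree than unit-by-unit substitution gives.

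Our lower bound follows the bit-extraction scheme (Koiran & Sontag, 1997; Bartlett et al., 1998; 2019). The new part is to carry it out with sigmoids, unit-norm low-rank kernels, weight sharing and no biases. A logarithmic cost of pooling was shown earlier for one-hidden-layer max-pooling networks by Vardi et al. (2022).

## 3. Generalization Performance of Deep CNNs

We keep the two assumptions of Zhou & Feng (2018). Put $h_i=k_i^2d_{i-1}$ for $i\le l$ and $h_{l+1}=\tilde r_l\tilde c_ld_l$. For $i\le l$, let $\boldsymbol W_{(i)}\in\mathbb R^{d_i\times h_i}$ be the matrix whose rows are the vectorized kernels.

**Assumption 1.** *$\|\boldsymbol W_{(i)}^j\|_F\le b_i$ for all $i\le l$ and $j\le d_i$, and $\|\boldsymbol W_{(l+1)}\|_F\le b_{l+1}$.*

**Assumption 2.** *$\mathsf{rank}(\boldsymbol W_{(i)})\le a_i$ for all $i\le l+1$, where the $a_i$ are positive integers.*

Let $\Omega$ be the set of parameters satisfying both. The freedom degree is $\theta=\sum_{i=1}^{l+1}\theta_i$, where $\theta_i=a_i(h_i+d_i+1)$. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

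### 3.1. Generalization Error Bound for Deep CNNs

**Definition 1.** *The uniform generalization gap is $\mathcal E_n=\sup_{\boldsymbol w\in\Omega}|\widetilde{\boldsymbol Q}_n(\boldsymbol w)-\boldsymbol Q(\boldsymbol w)|$.*

This quantity dominates the generalization error of every algorithm, randomized or not, whose output lies in $\Omega$. Our replacement for (1) is $\varrho_*=\log d_{l+1}+\min\{\varrho_1,\varrho_2\}$, where

$$\varrho_1=\sum_{i=2}^{l+1}\log(2+h_ib_i),\qquad \varrho_2=\sum_{i=2}^{l+1}\log\big(2p\,h_i\log(3+b_i)\big).$$

We first bound the entropy of the loss class. The proof is in Sec. D.1.

**Lemma 1.** *Under Assumptions 1 and 2, for every finite sample and every $\alpha\in(0,1]$, the class $\{f_{\boldsymbol w}:\boldsymbol w\in\Omega\}$ has an $\alpha$-cover in the empirical $L_1$ distance consisting of at most $\exp(C\theta\varrho_*\log^2(e/\alpha))$ functions with values in $[0,1]$.*

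This yields the main result, proved in Sec. D.2.

**Theorem 1.** *Under Assumptions 1 and 2, for every distribution $\mathcal D$ and every $n\ge1$,*

$$\mathbb E\,\mathcal E_n\le C\sqrt{\frac{\theta\varrho_*}{n}}.$$

*Moreover, with probability at least $1-\varepsilon$,*

$$\mathcal E_n\le C\sqrt{\frac{\theta\varrho_*}{n}}+\sqrt{\frac{\log(1/\varepsilon)}{2n}}.$$

The bound depends neither on $b_1$ nor on the magnitude of the inputs. The branch $\varrho_1$ adapts Haussler's layerwise argument and is included to obtain the sharp rate below. The branch $\varrho_2$ is the new one.

### 3.2. A Matching Lower Bound

**Definition 2.** *The homogeneous CNN with parameters $(l,k,d,p,a,b)$ has inputs of size $(kp)^l\times(kp)^l\times d$. For $i\le l$ it has $k_i=s_i=k$, $d_i=d$, $a_i=a$ and $b_i=b$. Its last layer has $d_{l+1}=a_{l+1}=2$ and $b_{l+1}=b$.*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Consider a homogeneous CNN with $l\ge9$, $k\ge2$, $40\le a\le d$, $b\ge1$ and $bkd\ge C_0$. Put $\Gamma=kd\min\{b,p\}$. Then there is a distribution, with input entries in $[0,1]$, such that for all $n\ge1$,*

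$$\mathbb E\,\mathcal E_n\ge c\min\Big\{1,\sqrt{\frac{\theta\,l\log\Gamma}{n}}\Big\}.$$

**Corollary 1.** *Suppose in addition that $\log b\le(kdp)^A$ for some $A\ge1$. Then*

$$c\min\Big\{1,\sqrt{\frac{\theta\,l\log\Gamma}{n}}\Big\}\le\sup_{\mathcal D}\mathbb E\,\mathcal E_n\le C\sqrt A\,\min\Big\{1,\sqrt{\frac{\theta\,l\log\Gamma}{n}}\Big\}.$$

The proofs are in Secs. D.3 and D.4. No relation between depth and width is required.

### 3.3. Discussions

Corollary 1 shows that the influence of the weights saturates. Once $b\ge p$, increasing $b$ as far as $\exp(\mathrm{poly}(kdp))$ changes the worst-case rate only by a constant factor. At $b=e^{kdp}$, for example, the quantity (1) is at least of order $l\cdot kdp$, whereas the correct order is $l\log(kdp)$. The Karpinski–Macintyre bound does not help here, because the network has at least $(kp)^{2(l-1)}$ units.

When $b$ is polynomial in $kd$, Theorem 1 has the order that parameter counting already suggests. In that range the new information is Theorem 2: neither the factor $l$ nor the logarithm can be removed.

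Pooling enters (1) with a negative sign, which Zhou & Feng read as a benefit. In the worst case there is no such benefit. If $p$ grows, and the input size with it, the rate in Corollary 1 increases until $p$ reaches $b$.

Theorem 2 concerns uniform convergence. A particular algorithm on a benign distribution may generalize much better.

## 4. Optimization Guarantees for Deep CNNs

Training algorithms rarely enforce rank or norm constraints, so we give a version of Theorem 1 that needs neither. For any $\boldsymbol w$, let $\theta(\boldsymbol w)$ and $\varrho_2(\boldsymbol w)$ be computed from its actual ranks (taken to be at least one) and its actual norms. The proof is in Sec. D.5.

**Corollary 2.** *With probability at least $1-\varepsilon$, every parameter $\boldsymbol w$ satisfies*

$$|\widetilde{\boldsymbol Q}_n(\boldsymbol w)-\boldsymbol Q(\boldsymbol w)|\le C\sqrt{\frac{\theta(\boldsymbol w)\big(\log d_{l+1}+\varrho_2(\boldsymbol w)\big)+\log(1/\varepsilon)}{n}}.$$

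Suppose an algorithm takes steps of length at most $\eta$, as clipped or normalized SGD does. After $t$ steps all the norms are at most $\|\boldsymbol w_0\|_2+\eta t$. The guarantee then covers all iterates simultaneously and grows at most like $\sqrt{\log\log t}$, compared with $\sqrt{\log t}$ from (1).

## 5. Comparison on DNNs and CNNs

A fully connected network (DNN) is the special case with $1\times1$ inputs and $k_i=p=1$. For width $d$ and magnitude $b$, Theorem 1 gives the rate $\sqrt{\theta l\log(d\log(3+b))/n}$. Thus sigmoid DNNs with weights up to $\exp(\mathrm{poly}(d))$ obey a bound of the form known for ReLU networks. Theorem 2 does not cover this case, since it needs $k\ge2$.

In a convolutional layer, $h_i$ is the size of a patch and not of the whole feature map. The resolution therefore enters both $\theta$ and $\varrho_*$ only through the last layer.

## 6. Proof Roadmap

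For Lemma 1, we approximate the network by a rational function of its parameters. The degree is polylogarithmic in each $b_i$, and the pseudo-dimension is logarithmic in the degree.

Replacing each sigmoid separately would require accuracy exponentially small in $l$ and would add $l\log l$ to $\varrho_2$. To avoid this loss, we show that a coarse approximation of a whole group of layers can be refined to any accuracy at a degree cost only polynomial in the length of the group. We then merge groups recursively. Correcting a coarse trajectory is a familiar device in numerical analysis (*e.g.* Lions et al., 2001).

For Theorem 2, the first part of the network stores $\Omega(\theta)$ real numbers and retrieves the one addressed by the input. Sigmoid selectors are inexact, but the Poincaré–Miranda theorem shows that the retrieved values can still be prescribed exactly. The second part iterates an oscillating map and reads $\Omega(l\log\Gamma)$ bits from each number.

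## 7. Conclusion

We reduced the dependence on the weights in the generalization bound for deep sigmoid CNNs from logarithmic to doubly logarithmic. For homogeneous CNNs we determined the worst-case rate up to constants, for weights up to exponential size. We have not optimized the constants, and we have not revisited the results of Zhou & Feng on gradients and stationary points. Whether the remaining $\log\log b_i$ terms can be removed for still larger weights is left open.

# Supplementary File

## A. Structure of This Document

Sec. B fixes notation and states the tools. Sec. C proves the technical lemmas, Sec. D the main results, and Sec. E the auxiliary lemmas. Symbols introduced inside a proof are local to it.

## B. Notations and Preliminary Tools

### B.1. Notations

**Units.** A unit of layer $i\le l$ is an entry of $\boldsymbol Y_{(i)}$. A unit of layer $l+1$ is an ordered pair $(j,j')$ of distinct classes, with value $s_{jj'}=\sigma(u_j-u_{j'})$. For $2\le i\le l+1$, each unit $\nu$ of layer $i$ has $m_i=p^2h_i$ children $\mu$ in layer $i-1$, and its value is

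$$y_\nu=\sigma\Big(\sum_\mu\omega_{\nu\mu}y_\mu\Big).\tag{2}$$

Each $\omega_{\nu\mu}$ is linear in $\boldsymbol W_{(i)}$, and $|\omega_{\nu\mu}|\le2b_i/p^2$. The loss equals $H_{\boldsymbol y}(\boldsymbol s)$, where

$$H_{\boldsymbol y}(\boldsymbol s)=\tfrac12\|\psi(\boldsymbol s)-\boldsymbol y\|_2^2,\qquad \psi_j(\boldsymbol s)=\Big(1+\sum_{j'\ne j}(1/s_{jj'}-1)\Big)^{-1}.$$

By rank factorization, the entries of $\boldsymbol W_{(i)}$ are quadratic polynomials in $\theta_i$ real variables, some of them unused. We call these the *factor variables*.

**Trees.** Put $g_i=3+2h_ib_i$. For an interval $I\subseteq\{2,\dots,l+1\}$, put $\Lambda_I=\prod_{i\in I}g_i$ and $\lambda_I=\log\Lambda_I\ge|I|$.

The *tree over $I$* has its root at level $\max I$ and its leaves at level $\min I-1$. Each node of level $i\in I$ has $m_i$ children. Every leaf value $y_\mu$ and every edge weight $\omega_{\nu\mu}$ is a separate variable, and the values of internal nodes are given by (2). The variables are *admissible* if $|y_\mu|\le2$ at the leaves and $\sum_\mu|\omega_{\nu\mu}|\le g_i-1$ at each node of level $i$. Unfolding a unit of layer $l+1$ gives an admissible assignment of the tree over $\{2,\dots,l+1\}$.

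**Rational functions.** A rational function is given as a ratio of two polynomials. Its total degree, or its degree in one variable, is the larger of those of the two polynomials. It is *regular* if the denominator is positive everywhere.

A *$\delta$-approximant over $I$ of degree $D\ge1$* assigns to each internal node $\nu$ a regular rational function $\hat y_\nu$ of the variables below $\nu$. This function must have degree at most $D$ **in each variable separately**, and must satisfy $|\hat y_\nu-y_\nu|\le\delta$ on admissible assignments. At leaves we set $\hat y_\mu=y_\mu$.

**Pseudo-dimension.** The pseudo-dimension of a class $\mathcal F$ is the largest $m$ for which there are points $x_t$ and thresholds $\tau_t$ such that $(\mathbf 1[f(x_t)>\tau_t])_{t\le m}$ takes all $2^m$ values as $f$ ranges over $\mathcal F$. Composing with a nondecreasing function does not increase it.

### B.2. Auxiliary Lemmas

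The first four lemmas are published results.

**Lemma 2** (Warren, 1968; in this form, Anthony & Bartlett, 1999, Theorem 8.3). *Let $P_1,\dots,P_m$ be polynomials of degree at most $D\ge1$ in $N\le m$ real variables. Then $(\mathbf 1[P_t>0])_{t\le m}$ takes at most $2(2emD/N)^N$ values.*

**Lemma 3** (Haussler, 1995). *Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $V\ge1$. For every probability measure and every $\alpha\in(0,1]$, $\mathcal F$ contains an $L_1$ $\alpha$-cover of itself of size at most $e(V+1)(2e/\alpha)^V$.*

**Lemma 4** (symmetrization with Dudley's bound, see van der Vaart & Wellner, 1996; McDiarmid, 1989). *Let $\mathcal F$ be a pointwise separable class of $[0,1]$-valued functions whose empirical $L_2$ covering numbers are at most $N(\alpha)$ on every sample. Let $\mathcal E$ be the supremum over $\mathcal F$ of the absolute difference between the empirical and true means. Then*

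$$\mathbb E\,\mathcal E\le \frac C{\sqrt n}\int_0^1\sqrt{\log(2N(\alpha))}\,d\alpha,\qquad \mathbb P(\mathcal E>\mathbb E\,\mathcal E+t)\le e^{-2nt^2}\quad(t>0).$$

**Lemma 5** (Poincaré–Miranda; Miranda, 1940). *Let $\Psi:[-1,1]^N\to\mathbb R^N$ be continuous. If for each $\nu$ we have $\Psi_\nu\le0$ on the face $\xi_\nu=-1$ and $\Psi_\nu\ge0$ on the face $\xi_\nu=1$, then $\Psi$ has a zero.*

The next three lemmas are proved in Sec. E.

**Lemma 6.** *Let $\Psi$ be rational, of degree at most $t$ in each argument, and let $\phi_1,\dots,\phi_N$ be regular. Then $\Psi(\phi_1,\dots,\phi_N)$ has a representation of degree at most $t\sum_i\deg\phi_i$. This holds both for total degree and for the degree in any one variable. The denominator is positive wherever the denominator of $\Psi$ is positive at $(\phi_1,\dots,\phi_N)$.*

**Lemma 7.** *Let $0<\delta\le1/2$ and $X\ge2$. There are regular rational functions $r_+,r_-,r:\mathbb R\to(0,1)$ that are within $\delta$ of $\sigma$ on $[-1,\infty)$, $(-\infty,1]$ and $[-X,X]$ respectively. They satisfy $\deg r_\pm\le C\log(1/\delta)$ and $\deg r\le C\log X\log(1/\delta)$.*

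**Lemma 8.** *The following properties hold.*

1. *Let $\varphi(s,\Delta)=se^\Delta/(1+s(e^\Delta-1))$, so that $\sigma(x+\Delta)=\varphi(\sigma(x),\Delta)$. For $s\in[0,1]$ and complex $|\Delta|\le1/2$, the function $\varphi$ is holomorphic in $\Delta$ and $|\varphi-s|\le|\Delta|$. If $\Delta$ is also real, then $|\partial_s\varphi|\le2$. The coefficient of $\Delta^t$ in $\varphi$ is a polynomial in $s$ of degree at most $t+1$.*
2. *Fix an admissible assignment of the tree over $I$. Suppose that $|y'_\mu-y_\mu|\le\delta$ at the leaves and $|y'_\nu-\sigma(\sum_\mu\omega_{\nu\mu}y'_\mu)|\le\delta$ at the internal nodes. Then $|y'_\nu-y_\nu|\le\delta\Lambda_I$ at all nodes.*
3. *If $\boldsymbol s,\boldsymbol s'$ have entries in $(0,1]$, then $|H_{\boldsymbol y}(\boldsymbol s)-H_{\boldsymbol y}(\boldsymbol s')|\le\|\boldsymbol s-\boldsymbol s'\|_1$. Moreover, $H_{\boldsymbol y}$ is rational of degree at most $2$ in each entry, and its denominator is positive on this domain.*

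## C. Technical Lemmas and Their Proofs

### C.1. Rational Approximation of Deep Networks

**Lemma 9** (refinement). *If there is a $\Lambda_I^{-4}$-approximant over $I$ of degree $D$, then for every $L\ge1$ there is an $e^{-L}$-approximant over $I$ of degree at most $C\lambda_I^4L^2D$.*

*Proof.* Write $\Lambda=\Lambda_I$, $\lambda=\lambda_I$ and $T=|I|$. Put $\eta=\Lambda^{-4}$ and $\delta=e^{-L}\eta$. Let $\hat y$ be the given approximant. Take $r$ from Lemma 7 with accuracy $\delta$ and $X=2\Lambda$. Its degree $\kappa$ is at most $C\lambda^2L$. Set $s_\mu=y_\mu$ at the leaves, and at internal nodes set

$$\hat x_\nu=\sum_\mu\omega_{\nu\mu}\hat y_\mu,\qquad s_\nu=r(\hat x_\nu),\qquad \epsilon_\nu=\sum_\mu\omega_{\nu\mu}s_\mu-\hat x_\nu.$$

**Step 1. The residuals are small.** Fix an admissible assignment. Then $|\hat x_\nu|\le2\Lambda$. At an internal node $\mu$ of level $i$,

$$|s_\mu-\hat y_\mu|\le\delta+(g_i-1)\eta/4+\eta\le g_i\eta.$$

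Since $\epsilon_\nu=\sum_\mu\omega_{\nu\mu}(s_\mu-\hat y_\mu)$, it follows that $|\epsilon_\nu|\le\Lambda\eta$.

**Step 2. Switch the residuals on.** For complex $z$, put $Y_\mu(z)=y_\mu$ at the leaves. Going upwards, define

$$\Delta_\nu(z)=z\epsilon_\nu+\sum_\mu\omega_{\nu\mu}\big(Y_\mu(z)-s_\mu\big),\qquad Y_\nu(z)=\varphi\big(s_\nu,\Delta_\nu(z)\big).$$

By Lemma 8(1) and induction on the level $i$ of $\nu$, these functions are holomorphic near the disc $|z|\le2$, and on that disc

$$|Y_\nu(z)-s_\nu|\le|\Delta_\nu(z)|\le2\Lambda\eta\prod_{j\in I,\,j\le i}g_j\le2\Lambda^{-2}<\tfrac12.$$

Also $\Delta_\nu(0)=0$ and $Y_\nu(0)=s_\nu$.

At $z=1$ we have $\hat x_\nu+\Delta_\nu(1)=\sum_\mu\omega_{\nu\mu}Y_\mu(1)$. Hence

$$\Big|Y_\nu(1)-\sigma\Big(\sum_\mu\omega_{\nu\mu}Y_\mu(1)\Big)\Big|=\big|\varphi(s_\nu,\Delta_\nu(1))-\varphi(\sigma(\hat x_\nu),\Delta_\nu(1))\big|\le2\delta.$$

Lemma 8(2) now gives $|Y_\nu(1)-y_\nu|\le2\delta\Lambda\le e^{-L}/2$.

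Let $K=\lceil L/\log2\rceil$, and let $\tilde y_\nu$ be the sum of the Taylor coefficients of $Y_\nu$ at $0$ of orders $0,\dots,K$. By Cauchy's estimate, the coefficient of order $t\ge1$ is at most $2^{-t}/2$ in absolute value. Therefore $|\tilde y_\nu-y_\nu|\le e^{-L}$.

**Step 3. Bound the degree.** Regard the $s_\mu$ and $\epsilon_\mu$ at internal nodes, and the edge weights, as formal arguments. We claim that at height $j$ above the leaves, the coefficient of $z^t$ in $Y_\nu$ is a polynomial of degree at most $3jt$ in these arguments, for every $t\ge1$.

This is trivial for $j=0$. Given the claim at height $j-1$, the coefficient of $z^t$ in $\Delta_\nu$ has degree at most $(3j-2)t$. The same bound holds for every power $\Delta_\nu^q$. Only powers $q\le t$ contribute to the coefficient of $z^t$ in $Y_\nu$. By Lemma 8(1), they are multiplied by polynomials in $s_\nu$ of degree at most $t+1\le2t$. This proves the claim.

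Thus $\tilde y_\nu$ is a polynomial of degree at most $3TK$ in the formal arguments. By Lemma 6, each $\hat x_\mu$, $s_\mu$ and $\epsilon_\mu$ is regular, with degree at most $D$, $\kappa D$ and $2\kappa D$ respectively in each tree variable. A tree variable lies below at most $T$ internal nodes. Applying Lemma 6 again, $\tilde y_\nu$ is regular and its degree in each variable is at most

$$3TK(3T\kappa D+1)\le C\lambda^4L^2D.\qquad\square$$

**Lemma 10.** *For every $L\ge1$ there is an $e^{-L}$-approximant over $\{2,\dots,l+1\}$ whose degree $D$ satisfies*

$$\log D\le C\sum_{i=2}^{l+1}\log(2\log g_i)+2\log L.$$

*Proof.* Let $D(I)$ be the least degree of a $\Lambda_I^{-4}$-approximant over $I$. For a singleton, the function $r(\sum_\mu\omega_{\nu\mu}y_\mu)$ shows that $D(\{i\})\le C\log^2g_i$.

Now let $|I|\ge2$, and choose a *pivot* $i(I)\in I$ that maximizes $g_i$. Cut $I$ into two intervals so that the pivot lies in one of length $\lceil|I|/2\rceil$, and then cut out the pivot. This splits $I$ into at most four consecutive pieces. One of them is $\{i(I)\}$, and each has length at most $|I|/2$.

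By Lemma 9 with $L=6\lambda_I$, each piece $I'$ has a $\Lambda_I^{-6}$-approximant of degree at most $C\lambda_I^6D(I')$. Substitute these into one another from the bottom up. By Lemma 8(2), an error $\delta\le1$ at the leaves of a piece $I'$ becomes at most $\Lambda_I^{-6}+\Lambda_{I'}\delta$ inside it. All errors are therefore at most $4\Lambda_I^{-5}\le\Lambda_I^{-4}$. In particular, the substituted leaf values remain admissible.

Different leaves of a piece depend on disjoint sets of variables. By Lemma 6, the degrees therefore multiply. Since $\lambda_I\le|I|\log g_{i(I)}$, we obtain

$$\log D(I)\le\sum_{I'}\log D(I')+C\log|I|+C\log(2\log g_{i(I)}).$$

Unroll this recursion from $I=\{2,\dots,l+1\}$. Each index occurs once as a singleton and at most once as a pivot. The intervals with length in $[2^t,2^{t+1})$ are pairwise disjoint, so

$$\sum_I\log_2|I|\le\sum_{t\ge0}(t+1)\,l\,2^{-t}=4l.$$

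Hence $\log D(\{2,\dots,l+1\})\le C\sum_i\log(2\log g_i)$. One more application of Lemma 9 finishes the proof, because $\sum_i\log g_i\le\prod_i(2\log g_i)$. $\square$

### C.2. Storing and Reading Bits

In this subsection the assumptions of Theorem 2 are in force. Put

$$P=\lfloor k^2/2\rfloor,\qquad J=\lfloor d/10\rfloor,\qquad R=PJ,\qquad a'=\lfloor a/10\rfloor,\qquad G=b\sqrt R/100.$$

Then $k^2d/60\le R\le10^4G^2$ and $G\ge\sqrt{bkd}/800$. By choosing $C_0$ large, we may assume that $G$ exceeds any required absolute constant.

**Blocks.** A *level-$i$ block* is an input array of side $(kp)^i$. The first $i$ layers map it to one feature vector in $\mathbb R^d$. For $i\ge1$ it consists of $p^2$ patches, and each patch holds $k^2$ blocks of level $i-1$. These sub-blocks are disjoint, so they can be chosen independently.

Designate $P$ positions of a patch as *main* positions and $P$ others as *control* positions. Choose ten disjoint groups of $J$ channels, named $E,U_1,\dots,U_6,Z,A,A'$. Within a patch, let $\bar E$ and $\bar U_j$ be the averages over the group and the control positions. Let $\bar Z,\bar A,\bar A'$ be the averages over the group and the main positions. Each average is computed by a kernel of norm $R^{-1/2}$.

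**Controls.** A *control block with value $\zeta\in[-2,2]^6$* has all $E$-features equal to $1/2$ and all $U_j$-features equal to $1/2+\zeta_j/8$. In every layer, we give the $E$ channels the zero kernel and the $U_j$ channels the pre-activation $8(\bar U_j-\bar E)$.

Control blocks of every value then exist at every level, whatever the other kernels are. At level $0$ they are single pixels. At level $i$, fill all positions with the level-$(i-1)$ control block of value $\zeta'$, where $\zeta_j'=\sigma^{-1}(1/2+\zeta_j/8)\in[-2,2]$.

Write $[\mathcal B_1,\dots,\mathcal B_P;\zeta]$ for the block in which every patch has $\mathcal B_\pi$ at main position $\pi$ and control blocks of value $\zeta$ elsewhere. Write $[\mathcal B;\zeta]$ when all the $\mathcal B_\pi$ equal $\mathcal B$.

**Kernels.** On such a patch, $1=2\bar E$ and $\zeta_j=8(\bar U_j-\bar E)$. So every affine form in $\zeta,\bar Z,\bar A,\bar A'$ is computed by a kernel. If its coefficients, including the constant, have $\ell_1$-norm at most $4G$, the kernel has norm at most $48G/\sqrt R\le b/2$.

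Every kernel below is such a form, except that in two layers of each memory stage we add a vector of norm at most $1/2$. At most $a'$ distinct vectors are added in any layer. All kernels therefore have norm at most $b$, and all layers have rank at most $10+a'\le a$. Unspecified kernels and pixel entries are zero.

All $Z$ channels share one kernel, and we call their common value the *register*. A value is *low* if it lies in $[0,1/8]$ and *high* if it lies in $[7/8,1]$. A layer *holds* if its $Z$ pre-activation is $G(\bar Z-1/2)$. Holding keeps low values low and high values high.

**Lemma 11** (memory). *Let $T\ge1$ and $N_0=Ta'R$. There are level-$7T$ blocks $\mathcal B_1,\dots,\mathcal B_{N_0}$ with the following property. For every $\boldsymbol z\in[1/4,3/4]^{N_0}$, some choice of the first $7T$ layers gives each $\mathcal B_\nu$ the register value exactly $z_\nu$.*

*Proof.* **Step 1. Addresses.** Let $S=\lceil J^{1/5}\rceil$. Choose $J$ distinct points $x$ of the grid $(3S)^{-1}\{0,\dots,S-1\}^5$, and lift them to unit vectors $\chi_1,\dots,\chi_J\in\mathbb R^6$ by $x\mapsto(x,\sqrt{1-\|x\|_2^2})$. For $\iota\ne\iota'$ we have $\langle\chi_\iota,\chi_{\iota'}\rangle\le1-\kappa$, where $\kappa=J^{-2/5}/72$.

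Put $\tau=e^{-\kappa G}$ and $\eta=1/(2\sqrt R)$. Since $J\le R\le10^4G^2$, we have $\kappa G\ge cG^{1/5}$. For large $G$ it follows that $3R\tau\le\eta/40$.

**Step 2. Layers.** An address is a tuple $\nu=(t,j,\pi,\iota)$ with $t\le T$, $j\le a'$, $\pi\le P$ and $\iota\le J$. It has a free parameter $\xi_\nu\in[-1,1]$. Let $A_{\pi,\iota}$ denote the incoming feature in the $\iota$-th $A$ channel at main position $\pi$. Stage $t$ consists of seven layers, of which the first six hold.

| Layer | Channels | Pre-activation |
|---|---|---|
| 1 | $\iota$-th of $A$ | $G(\langle\chi_\iota,\zeta\rangle-1)$ |
| 2 | $j$-th of $A$, $j\le a'$ | $G(\langle\chi_j,\zeta\rangle-1)+\eta\sum_{\pi,\iota}\xi_{t,j,\pi,\iota}A_{\pi,\iota}$ |
| 3 | all of $A$ | $\eta\big(\sum_{j\le a'}A_{1,j}-1/2\big)$ |
| 4, 5, 6 | all of $A$ | $G(\bar A-1/2)$ |
| 7 | all of $Z$ | $G(\bar Z+\bar A-1/2)$ |

**Step 3. Inputs.** To build $\mathcal B_\nu$ for $\nu=(t,j,\pi,\iota)$, start from the zero pixel, whose register is low. Apply $\mathcal B\mapsto[\mathcal B;0]$ in every layer except the first two layers of stage $t$. In those two layers, pass from $\mathcal B$ to $[\mathcal C_1,\dots,\mathcal C_P;\chi_j]$, where $\mathcal C_\pi=[\mathcal B;\chi_\iota]$ and $\mathcal C_{\pi'}=[\mathcal B;0]$ for $\pi'\ne\pi$.

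**Step 4. Behavior on the faces of the cube.** Suppose that $\xi_\nu=\pm1$, and let the other parameters be arbitrary in $[-1,1]$. We use the symmetry of $\sigma$ and the inequality $\sigma(x)-1/2\ge\min\{x,1\}/5$ for $x\ge0$. Write $\Sigma$ for the sum $\sum_{j\le a'}A_{1,j}$ entering layer 3.

In stage $t$, the selector $A_{\pi,\iota}$ entering layer 2 equals $1/2$, and all other selectors are at most $\tau$. In layer 2, channel $j$ has pre-activation within $\eta R\tau\le\eta/4$ of $\eta\xi_\nu/2$. Every other channel $j'\le a'$ has pre-activation at most $1-\kappa G$, so its output is at most $3\tau$. Therefore

$$\xi_\nu(\Sigma-1/2)\ge\eta/20-3R\tau\ge\eta/40.$$

In every other stage, all $a'$ outputs of layer 2 are at most $3\tau$, so $\Sigma-1/2\le-\eta/40$.

In either case, layers 3 to 6 preserve the sign of the deviation from $1/2$. After layer 3 its size is at least $\eta^2/200=1/(800R)$. After layer 5 it is at least

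$$\tfrac15\min\{G^2/(4000R),\,1\}\ge5\cdot10^{-9}.$$

For large $G$, the output of layer 6 is thus high or low according to that sign. Layer 7 makes the register high if either this output or the old register is high, and low if both are low. So the final register of $\mathcal B_\nu$ is high when $\xi_\nu=1$ and low when $\xi_\nu=-1$.

**Step 5. Exact values.** The vector $\Phi(\xi)$ of final registers is continuous in $\xi$. By Step 4, Lemma 5 applies to $\Phi-\boldsymbol z$. $\square$

**Lemma 12** (decoder). *There are an integer $q\ge c\log\Gamma$, a number $\Delta\in(0,1/64]$, intervals $I_\beta\subseteq[1/4,3/4]$ indexed by $\beta\in\{0,1\}^q$, and a continuous $F:\mathbb R\to(0,1)$ such that:*

1. *$F(I_\beta)\supseteq[1/4,3/4]$ for every $\beta$.*
2. *$|F(z+8j\Delta)-\beta_j|\le\Delta$ for $z\in I_\beta$ and $1\le j\le q$.*
3. *$F$ maps each of $[0,\Delta]$ and $[1-\Delta,1]$ into itself.*
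4. *There are two fixed layers such that, for each $x\in[0,1/2]$, controls depending only on $x$ make them transform the register by $z\mapsto F(z+x)$.*

*Proof.* **Step 1. Parameters.** Let

$$q=\big\lfloor\log_4\min\{\sqrt G,\ \max\{J,Pp^2\}\}\big\rfloor\ge1.$$

For large $C_0$ we have $\sqrt G\ge(bkd)^{1/8}$. Also $\max\{J,Pp^2\}\ge\max\{4,\sqrt{kdp}/8\}\ge(kdp)^{1/5}$. Hence $q\ge c\log\Gamma$.

Put $\Delta=1/(16(q+1)2^q)$. Assign to the $2^q$ words $\beta$ the distinct points $t_\beta=1/4+8(q+1)\Delta i$, for $0\le i<2^q$. Let $I_\beta=[t_\beta,t_\beta+2\Delta]$. Let $\alpha_1,\dots,\alpha_M$ list the following points:

- $t_\beta+\Delta$, for every $\beta$;
- $t_\beta+(8j-1)\Delta$, for every $\beta$ and $j$ with $\beta_j=1$;
- the point $1-2\Delta$.

Then $M\le(q+1)2^q\le4^q\le\sqrt G$ and $\Delta\ge1/(16\sqrt G)$. Given weights $\rho_m\ge1/(2M)$ with sum one, to be fixed in Step 3, define

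$$F(z)=\sigma\Big(G\Big(\sum_m\rho_m\big[\sigma(G(z-\alpha_m))-\sigma(G(z-\alpha_m-4\Delta))\big]-\frac1{8M}\Big)\Big).$$

**Step 2. Properties 1–3.** Call $z$ *inside* if it lies in some $[\alpha_m+\Delta,\alpha_m+3\Delta]$. Call it *outside* if its distance from every $[\alpha_m,\alpha_m+4\Delta]$ is at least $\Delta$. Take $G$ so large that $e^{-\sqrt G/16}\le1/(16\sqrt G)$.

All the square brackets are nonnegative. At an inside point, one bracket is at least $1-2e^{-G\Delta}\ge1/2$, so $F\ge\sigma(G/(8M))\ge1-\Delta$. At an outside point, every bracket is at most $e^{-G\Delta}\le1/(16M)$, so $F\le\sigma(-G/(16M))\le\Delta$.

The left endpoint of $I_\beta$ is outside and its right endpoint is inside, which gives property 1. The interval $I_\beta+8j\Delta$ is inside if $\beta_j=1$ and outside otherwise, which gives property 2. Finally, $[0,\Delta]$ is outside and $[1-\Delta,1]$ is inside, which gives property 3.

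**Step 3. Realization.** In the first layer, give the $\iota$-th channels of $A$ and $A'$ the pre-activations

$$G(\bar Z-\zeta_1-\gamma_\iota)\qquad\text{and}\qquad G(\bar Z-\zeta_1-\gamma_\iota-4\Delta).$$

In the second layer, give the $Z$ channels the pre-activation $G(\bar A-\bar A'-1/(8M))$. From a block $\mathcal B$ with register $z$, form $[\mathcal C_1,\dots,\mathcal C_P;0]$, where every patch of every $\mathcal C_\pi$ has $\mathcal B$ at all main positions. It remains to choose the $\gamma_\iota$ and the controls inside the $\mathcal C_\pi$.

If $J\ge M$, distribute the labels $1,\dots,M$ as evenly as possible among the $J$ channels. Put $\gamma_\iota=\alpha_m$ when $\iota$ has label $m$, and use $\zeta_1=-x$ in all patches.

Otherwise $Pp^2\ge M$. Put $\gamma_\iota=0$, and distribute the labels as evenly as possible among the $Pp^2$ patches of $\mathcal C_1,\dots,\mathcal C_P$. Use $\zeta_1=\alpha_m-x$ in a patch with label $m$.

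In both cases label $m$ has relative frequency $\rho_m\ge1/(2M)$, and the new register is $F(z+x)$. $\square$

## D. Proofs of Main Theorems

### D.1. Proof of Lemma 1

We prove the bound with $\varrho_2$ in Steps 1 and 2, and the bound with $\varrho_1$ in Step 3.

**Step 1. Approximate the loss.** Let $\delta=\alpha/(6d_{l+1}^2)$ and $\Lambda=\prod_{i=2}^{l+1}g_i$. Unfold each unit $s_{jj'}$ into a tree. Together these trees have $U\le d_{l+1}^2\prod_im_i$ leaves and at most $(l+1)U$ variables.

Each leaf has the value $\sigma(x)$, where $x$ is a first-layer pre-activation. Replace it by $r_+(x)$ if $x>0$ and by $r_-(x)$ otherwise. Here $r_\pm$ come from Lemma 7 with accuracy $\delta/(2\Lambda)$, so they have degree at most $K\le C\log(\Lambda/\delta)$.

Feed these values and the true edge weights into a $\delta/2$-approximant from Lemma 10, of degree $D$. By Lemma 8(2), the result $\hat s_{jj'}$ is within $\delta$ of $s_{jj'}$. Hence $\tilde s_{jj'}=(\hat s_{jj'}+2\delta)/(1+4\delta)$ lies in $(0,1)$ and is within $3\delta$ of $s_{jj'}$. By Lemma 8(3), the function $\hat f_{\boldsymbol w}=H_{\boldsymbol y}(\tilde{\boldsymbol s})$ satisfies

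$$|\hat f_{\boldsymbol w}-f_{\boldsymbol w}|\le\alpha/2\qquad\text{for all }\boldsymbol w\in\Omega\text{ and all }(\boldsymbol D,\boldsymbol y).$$

**Step 2. Count sign patterns.** Suppose that $\{\hat f_{\boldsymbol w}\}$ realizes all $2^m$ patterns on $m\ge\theta$ examples with given thresholds. The $mU$ leaf pre-activations are quadratic in the $\theta$ factor variables. By Lemma 2 they have at most $2(4emU/\theta)^\theta$ sign patterns.

Fix one such pattern. This fixes the choice of $r_\pm$ at every leaf. By Lemmas 6 and 8(3), the value of $\hat f_{\boldsymbol w}$ on each example is then a rational function of the factor variables, of total degree at most $D'=4(l+1)UDK$. Its denominator is positive at every parameter in $\Omega$ with this pattern. Each comparison with a threshold is therefore the sign of a polynomial of degree at most $D'$. By Lemma 2,

$$2^m\le4\,(4emU/\theta)^\theta\,(2emD'/\theta)^\theta.$$

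With $x=m/\theta$ this gives $2^x\le32e^2UD'x^2$, so $m\le C\theta\log(UD')$.

Since $\log g_i\le2h_i\log(3+b_i)$ and $\varrho_2\ge l\log2$, Lemma 10 yields

$$\log(UD')\le C(\log d_{l+1}+\varrho_2)\log(e/\alpha).$$

Clip $\hat f_{\boldsymbol w}$ to $[0,1]$ and apply Lemma 3 at scale $\alpha/2$. This gives the required cover.

**Step 3. The logarithmic branch.** Let $\pi_{l+1}$ be the uniform distribution on the units of layer $l+1$. Obtain $\pi_{i-1}$ by drawing a unit from $\pi_i$ and then a uniformly random child. For parameters $\boldsymbol w,\boldsymbol w'$, let $\mathrm{dist}_i$ be the mean of $|y_\nu(\boldsymbol w)-y_\nu(\boldsymbol w')|$ over the sample and over $\nu\sim\pi_i$.

Fix $\boldsymbol W'_{(1)},\dots,\boldsymbol W'_{(i-1)}$, and consider the functions $(\boldsymbol D,\nu)\mapsto y_\nu$ obtained by varying layer $i$ alone. Their pre-activations are quadratic in $\theta_i$ variables, so by Lemma 2 their pseudo-dimension is at most $C\theta_i$. By Lemma 3, a set of $\exp(C\theta_i\log(e/\delta'))$ allowed matrices gives a $\delta'$-cover for the above mean.

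Given $\boldsymbol w$, choose $\boldsymbol w'$ from these covers one layer at a time. Then $\mathrm{dist}_1\le\delta'$, and (2) gives $\mathrm{dist}_i\le\delta'+h_ib_i\,\mathrm{dist}_{i-1}$. By Lemma 8(3), the two losses are at empirical $L_1$ distance at most

$$d_{l+1}^2\,\delta'\prod_{i=2}^{l+1}(1+h_ib_i).$$

Choose $\delta'$ to make this equal to $\alpha$. The number of possible $\boldsymbol w'$ is then at most $\exp(C\theta(\log d_{l+1}+\varrho_1)\log(e/\alpha))$. $\square$

### D.2. Proof of Theorem 1

The loss is continuous in $\boldsymbol w$, so the class is pointwise separable. For $[0,1]$-valued functions, an $L_1$ cover at scale $\alpha^2$ is an $L_2$ cover at scale $\alpha$. By Lemma 1, the integral in Lemma 4 is at most

$$C\sqrt{\theta\varrho_*}\int_0^1\log(e/\alpha)\,d\alpha\le C\sqrt{\theta\varrho_*}.$$

Both claims follow from Lemma 4. $\square$

### D.3. Proof of Theorem 2

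**Step 1. Shatter many inputs.** Let $T=\lfloor l/9\rfloor$. Use $7T$ layers from Lemma 11, followed by $T$ copies of the two layers from Lemma 12. Let any remaining layers hold.

For each address $\nu$, each $t\le T$ and each $j\le q$, build an input from $\mathcal B_\nu$ as follows. Use the shift $x=8j\Delta$ in the $t$-th decoder copy and $x=0$ in the other copies. Apply $\mathcal B\mapsto[\mathcal B;0]$ in the remaining layers. These inputs have entries in $[0,1]$ and do not depend on the free parameters $\xi$. Since $\theta\le2lak^2d$, their number is

$$N=T^2a'Rq\ge c\,\theta l\log\Gamma.$$

Prescribe arbitrary words $\beta^{\nu,t}\in\{0,1\}^q$. By Lemma 12(1) and backward induction on $t$, there are $z_\nu\in[1/4,3/4]$ whose iterates satisfy $F^{t-1}(z_\nu)\in I_{\beta^{\nu,t}}$ for all $t\le T$. Store these numbers using Lemma 11. By Lemma 12(2) and (3), the final register on input $(\nu,t,j)$ is high if $\beta_j^{\nu,t}=1$ and low otherwise. In particular, the $N$ inputs are distinct.

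Let the first logit be the mean of the $Z$ channels minus the mean of the $E$ channels, and let the second logit be zero. This layer has norm $\sqrt{2/J}\le b$. With the label $(0,1)$ and final register $z$, the loss is $\sigma(z-1/2)^2$. The losses for a high and a low register differ by at least

$$\sigma(3/8)^2-\sigma(-3/8)^2=\tanh(3/16)>1/6.$$

**Step 2. Pass to the generalization gap.** Let $\mathcal D$ be uniform on these $N$ examples, and let $X_i$ be the number of occurrences of example $i$ in the sample, minus $n/N$. Choose $\boldsymbol w_+$ to be high where $X_i>0$ and low elsewhere, and choose $\boldsymbol w_-$ to do the opposite. Then

$$2\mathcal E_n\ge(\widetilde{\boldsymbol Q}_n-\boldsymbol Q)(\boldsymbol w_+)-(\widetilde{\boldsymbol Q}_n-\boldsymbol Q)(\boldsymbol w_-)\ge\frac1{6n}\sum_{i=1}^N|X_i|.$$

Each $X_i$ is a centered binomial variable with variance $v\ge n/(2N)$ and fourth moment at most $v+3v^2$. By Hölder's inequality,

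$$\mathbb E|X_i|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\tfrac12\min\{v,\sqrt v\}.$$

Hence $\mathbb E\,\mathcal E_n\ge\frac1{48}\min\{1,\sqrt{N/n}\}$. $\square$

### D.4. Proof of Corollary 1

In a homogeneous CNN, $h_i\le k^2d$ for all $i$. If $b\le p$, then $\varrho_1\le Cl\log(kdb)=Cl\log\Gamma$. If $b>p$, then $\Gamma=kdp$ and $\log(3+b)\le\Gamma^{A+1}$, so $\varrho_2\le CAl\log\Gamma$. The claim follows from Theorems 1 and 2 and the trivial bound $\mathcal E_n\le1$. $\square$

### D.5. Proof of Corollary 2

The proof of Theorem 1 never uses $b_1$, so we may take $b_1=\infty$. For each choice of positive integers $a_1,\dots,a_{l+1}$ and $t_2,\dots,t_{l+1}$, apply Theorem 1 with $b_i=\exp(e^{t_i})$ and failure probability $\varepsilon\,2^{-\sum a_i-\sum t_i}$. These probabilities sum to $\varepsilon$.

Given $\boldsymbol w$ with actual norms $b_i(\boldsymbol w)$, take the smallest $a_i$ and $t_i$ for which it satisfies Assumptions 1 and 2. Then

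$$t_i\le1+\log\log(3+b_i(\boldsymbol w)),\qquad \log\log(3+\exp(e^{t_i}))\le t_i+1.$$

So the value of $\varrho_2$ for this choice is at most $\varrho_2(\boldsymbol w)+2l\le C\varrho_2(\boldsymbol w)$. The union bound adds at most $\sum a_i+\sum t_i\le\theta(\boldsymbol w)+C\varrho_2(\boldsymbol w)$ to $\log(1/\varepsilon)$, and this is absorbed by the main term. $\square$

## E. Proof of Auxiliary Lemmas

### E.1. Proof of Lemma 6

Write $\phi_i=P_i/Q_i$ with $Q_i>0$. Multiply the numerator and denominator of the composite by $\prod_iQ_i^t$. Each monomial becomes $\prod_iP_i^{j_i}Q_i^{t-j_i}$ with $0\le j_i\le t$, which has the stated degree. $\square$

### E.2. Proof of Lemma 7

Let $K$ be the least even integer with $2^{-K}\le\delta/2$, and let $E(x)=\sum_{j\le K}x^j/j!$. Taylor's formula gives $E(x)>e^x$ for $x<0$, so $E>0$ on $\mathbb R$. Put $r_+=E/(1+E)$ and $r_-(x)=1-r_+(-x)$. Then

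$$\sigma(x)-r_+(x)=\frac{e^x-E(x)}{(1+e^x)(1+E(x))}.$$

On $[-1,0]$ this is at most $1/(K+1)!\le2^{-K}$ in absolute value.

For $j>K$, the coefficient of $x^j$ in $e^xE(x)$ is $\frac1{j!}\sum_{i\le K}\binom ji\ge2^K/j!$. Hence $0\le e^x-E(x)\le2^{-K}e^xE(x)$ for $x\ge0$, an estimate due to Cody et al. (1969). So $r_+$ has error at most $2^{-K}$ on $[-1,\infty)$, and the claim for $r_-$ follows by symmetry.

Following Newman (1964), put

$$N(x)=\prod_{j=0}^{\lceil\log_2X\rceil}(x+2^j),\qquad S(x)=\frac{N(x)^K}{N(x)^K+N(-x)^K}\in[0,1].$$

The denominator is positive because $N(x)$ and $N(-x)$ have no common zero. For $1\le x\le X$, every factor of $|N(-x)/N(x)|$ is at most $1$, and one is at most $1/3$. Thus $S(-x)=1-S(x)\le3^{-K}$. The function $r=Sr_++(1-S)r_-$ therefore has error at most $2^{-K}+3^{-K}\le\delta$ on $[-X,X]$. Its degree is at most $K(\lceil\log_2X\rceil+3)$. $\square$

### E.3. Proof of Lemma 8

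(1) For $|\Delta|\le1/2$ we have $|e^\Delta-1|\le1.3|\Delta|\le0.65$. Hence

$$|\varphi-s|=\frac{s(1-s)|e^\Delta-1|}{|1+s(e^\Delta-1)|}\le\frac{1.3|\Delta|}{4\cdot0.35}\le|\Delta|.$$

For real $\Delta$, we have $0<\partial_s\varphi=e^\Delta/(1+s(e^\Delta-1))^2\le e^{|\Delta|}\le2$. The statement on coefficients follows from $\partial_\Delta\varphi=\varphi(1-\varphi)$ and $\varphi(s,0)=s$.

(2) The largest error $\delta_i$ at level $i$ satisfies $\delta_i\le\delta+(g_i-1)\delta_{i-1}$. The claim follows by induction.

(3) We have $0<\psi_j\le s_{jj'}\le1$, so $\partial\psi_j/\partial s_{jj'}=\psi_j^2/s_{jj'}^2\le1$. Each entry of $\boldsymbol s$ occurs in only one $\psi_j$, and $\|\psi-\boldsymbol y\|_\infty\le1$. This gives the Lipschitz bound. Multiplying the numerator and denominator of $\psi_j$ by $\prod_{j'}s_{jj'}$ makes both multilinear and keeps the denominator positive. This gives the degree bound. $\square$
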